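# The optimal convergence factor of segregated iterations for saddle point systems with a strongly convex leading block

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study saddle point systems with linear constraints whose leading block is the gradient of a smooth, strongly convex function. Two preconditioners are given: one for which this function has condition number $\kappa>1$, and one for the Schur complement formed with the first. Consider the methods that spend, per iteration, one gradient evaluation and $\ell$ applications of the second preconditioner, and whose iterates lie in the span of the vectors so generated. We determine their best worst-case convergence factor exactly. Let $\chi$ be the Schur complement condition number left after $\ell$ Chebyshev steps. If $\sqrt\kappa+1/\sqrt\chi\ge2$, the factor is the larger of $1-1/\sqrt\kappa$ and $(\sqrt{\kappa\chi}-1)/(\sqrt{\kappa\chi}+1)$, and no other prescribed ordering of the same operations improves it. Otherwise it is a root of an explicit quartic. The factor is attained by a short recurrence, which requires the spectral bounds and converges in norm from any initial guess.

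**Key words.** saddle point, preconditioning, Uzawa method, convergence analysis, equality constrained optimization, lower complexity bounds

**AMS subject classifications.** 65F10, 65H10, 65K05, 90C25

## 1. Introduction

This paper concerns systems of the form

$$\nabla f(u)+B^Tp=0,\qquad Bu-Cp=b, \tag{1.1}$$

where $f$ is strongly convex and $C$ is symmetric and nonnegative definite. For quadratic $f$, this is a symmetric saddle point linear system. For $C=0$, it characterizes the minimizer of $f$ subject to $Bu=b$.

Let $M_A$ and $M_S$ be symmetric positive definite preconditioners. We assume that, for some $0<\mu\le1\le L$ with $\kappa=L/\mu>1$,

$$f-\tfrac\mu2\|\cdot\|_{M_A}^2\quad\text{and}\quad\tfrac L2\|\cdot\|_{M_A}^2-f\quad\text{are convex.} \tag{1.2}$$

A nonlinear system has no fixed Schur complement. As in [1], we therefore compare $M_S$ with $S=C+BM_A^{-1}B^T$, and assume that, for some $0<\nu\le1$,

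$$\sigma(M_S^{-1}S)\subset\{0\}\cup[\nu,1],\qquad b\in\mathcal R(S). \tag{1.3}$$

Then (1.1) has a solution $(\hat u,\hat p)$, unique up to the addition to $\hat p$ of a null vector of $S$.

Segregated iterations, such as the inexact Uzawa and inexact block factorization methods, alternate updates of $u$ based on $M_A$ and updates of $p$ based on $M_S$. For linear systems, Notay [12] proves convergence in norm for a large family of them, with $M_S$ compared with the exact Schur complement, and derives guidelines for choosing among them. Earlier analyses include [1, 17], conjugate gradient acceleration goes back to [2], and nonlinear systems are treated in [6]. These results compare particular schemes. They leave open how fast the best scheme built from the same ingredients can be, and how accurately its Schur complement systems should be solved.

The optimization literature answers the first question up to constant factors in the number of iterations. For $C=0$, an error reduction by $\varepsilon$ requires of the order of $\sqrt\kappa\log\varepsilon^{-1}$ gradients and $\sqrt{\kappa/\nu}\log\varepsilon^{-1}$ products with $B$ and $B^T$, and these orders are attained [8, 14, 15]. Further methods and lower bounds are given in [7, 10]. Without constraints the exact answer is known: the triple momentum method [16] has convergence factor $1-1/\sqrt\kappa$, which is optimal [3]. To our knowledge, the optimal factor under (1.2), (1.3) has not been determined.

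Here we determine it for every number $\ell\ge1$ of applications of $M_S^{-1}$ per gradient evaluation. Let

$$q=\frac{1-\sqrt\nu}{1+\sqrt\nu},\qquad \chi=\left(\frac{1+q^\ell}{1-q^\ell}\right)^2, \tag{1.4}$$

so that $\chi=1/\nu$ when $\ell=1$. If

$$\sqrt\kappa+1/\sqrt\chi\ \ge\ 2, \tag{1.5}$$

which always holds when $\kappa\ge4$, set

$$\rho=\max\left(1-\frac1{\sqrt\kappa},\ \frac{\sqrt{\kappa\chi}-1}{\sqrt{\kappa\chi}+1}\right). \tag{1.6}$$

Otherwise, let $\rho$ be the unique solution in $(0,1)$ of

$$\chi-1=\frac{4\rho}{(1-\rho)^2}\cdot\frac{1-(1-\rho)^2}{\kappa-(1-\rho)^2}. \tag{1.7}$$

We measure errors by

$$E(u,p)=\|u-\hat u\|_{M_A}+(L-\mu)^{-1}\|p-\hat p\|_S .$$

We give an iteration whose error after $N$ steps is at most $\xi\rho^{N-1}$ times the initial error, with an explicit constant $\xi$ (Theorem 4.3). Conversely, the worst-case relative error is at least $c\,\rho^N$, with $c>0$ independent of $N$, for every method that alternates the same operations and stays in the span of the vectors they generate (Theorem 5.3). Under (1.5), this lower bound also holds when the operations are performed in any other prescribed order.

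Two consequences stand out. First, when $\kappa,\chi\ge4$, the worst case is attained by a linear system, so that nonlinearity has no effect on the optimal factor. This is false for unconstrained minimization. Second, when $\sqrt\chi\le2-1/\sqrt\kappa$, the factor equals that of the unconstrained problem. A crude Schur complement solve is then exactly as good as an exact one.

The iteration needs $\mu$, $L$ and $\nu$, and we do not optimize $\xi$ or $c$. Methods that leave the generated span are not considered.

Section 2 defines the class of methods and the new scheme. Section 3 reduces the general problem to a normalized one. The convergence analysis is in section 4 and the lower bounds are in section 5. Section 6 draws practical conclusions.

## 2. Segregated iterations

We take $C=0$ here; section 3 shows that this suffices.

### 2.1. The class of methods

A *schedule* is a finite sequence, fixed in advance, of steps of two types. Starting from $\mathcal U=\{0\}$, which corresponds to a zero initial guess, each step enlarges the subspace $\mathcal U$.

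- An *A-step* adds the span of $\{M_A^{-1}\nabla f(u):u\in\mathcal U\}$.
- An *S-step* adds the span of $\{M_A^{-1}B^TM_S^{-1}(Bu-b):u\in\mathcal U\}$.

A method *follows* the schedule if its approximation to $\hat u$ lies in the final subspace $\mathcal U$. Its coefficients may depend on the problem in any way, and a step may process many vectors at once. The definition thus covers inexact Uzawa and block factorization iterations, with or without inner iterations, momentum or Krylov subspace acceleration.

### 2.2. An optimal scheme

Let $Y=\pi(M_S^{-1}S)M_S^{-1}$, where the polynomial $\pi$ of degree $\ell-1$ is defined by

$$x\,\pi(x)=\frac{T_\ell\big(\frac{1+\nu}{1-\nu}\big)-T_\ell\big(\frac{1+\nu-2x}{1-\nu}\big)}{T_\ell\big(\frac{1+\nu}{1-\nu}\big)+1}$$

and $T_\ell$ is the Chebyshev polynomial. If $\nu=1$, take $\pi=1$. This is the usual Chebyshev inner iteration [5, 15], and $Y=M_S^{-1}$ when $\ell=1$. Since $T_\ell(\frac{1+\nu}{1-\nu})=\frac12(q^\ell+q^{-\ell})$, the function $x\pi(x)$ maps $[\nu,1]$ into $[1/\chi,1]$.

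With $\rho$ from (1.6) or (1.7), define

$$t=\frac{1-\rho}{1+\rho},\quad \eta=\min\Big(1,\frac{\kappa}{(1+\rho)^2}\Big),\quad \alpha=\frac{\eta-t^2}{1-t^2},\quad \beta=\eta\Big(1-\frac1\kappa\Big),\quad \tau=\frac{\eta}{\kappa t}, \tag{2.1}$$

and let $\gamma_r=\max(\tau-1,0)$, $\gamma_s=\max(\tau^{-1}-1,0)$. With iterates $u_k,p_k$ we associate

$$r_k=M_A^{-1}\nabla f(u_k)-\mu u_k,\qquad s_k=Lu_k-M_A^{-1}\nabla f(u_k),\qquad z_k=M_A^{-1}B^Tp_k,$$

$$\bar r_k=r_k+\gamma_r(r_k-r_{k-1}),\qquad \bar s_k=s_k+\gamma_s(s_k-s_{k-1}).$$

Given any $u_0,p_0$, initialize

$$y_1=\alpha r_0+\beta z_0,\qquad w_1=r_0,\qquad p_1=p_0-\frac{(1+\rho)^2}{1-\rho}\,Y\big(B(r_0+z_0)+\mu b\big). \tag{2.2}$$

For $k=1,2,\dots$, perform the following substeps.

1. *Update the first block of unknowns, then evaluate $\nabla f(u_k)$:*
$$u_k=\frac{\tau\gamma_ss_{k-1}+\gamma_rr_{k-1}-\beta z_k-(t^{-1}-1)\,y_k+(1-\alpha)(1-t)\,w_k}{(1+\gamma_r)(L-\mu)} .$$

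2. *Update the second block:*
$$p_{k+1}=p_k+\rho^2(p_k-p_{k-1})-(1+\rho)^2\,Y\big(B(\bar r_k+z_k)+\mu b\big).$$

3. *Update the auxiliary vectors:*
$$y_{k+1}=\rho y_k+(1-\rho)(\alpha\bar r_k+\beta z_k),\qquad w_{k+1}=-\rho w_k+(1+\rho)\bar r_k .$$

The approximate solution is $(u_k,\bar p_k)$, where $\bar p_k=(p_k+\rho p_{k-1})/(1+\rho)$.

From a zero initial guess, $u_N$ is obtained with $N$ A-steps, each followed by $\ell$ S-steps. For $\ell=1$, an iteration applies $M_A^{-1}$ twice and $M_S^{-1}$ once, as does the inexact block factorization preconditioner. Under (1.5) one has $\alpha=1$, and $w_k$ is not needed.

## 3. Reduction to a normalized problem

If $C\ne0$, write $C=DD^T$ and append the unknown $v=-D^Tp$ to $u$. This yields a system with $C=0$, function $f(u)+\frac12\|v\|^2$ and constraint matrix $(B\ \ D)$. With the preconditioner $\operatorname{diag}(M_A,I)$, assumption (1.2) is preserved because $\mu\le1\le L$, and $S$ is unchanged.

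Start the scheme with $v_0=-D^Tp_0$. The appended part of every vector then has the form $D^Tx$ and can be stored as $x$, so that only products with $C$ are needed. Moreover, $\|v_0-\hat v\|\le\|p_0-\hat p\|_S$. Theorem 4.3 below therefore extends to $C\neq0$, with $\xi$ multiplied by $1+L-\mu$. Lower bounds proved with $C=0$ apply to the larger class as well.

A change of variables with $M_A^{1/2}$ and $M_S^{1/2}$ turns both preconditioners into identity matrices, and preserves the scheme, the subspaces $\mathcal U$ and the error measure. Hence, in all proofs, $C=0$, $M_A=I$ and $M_S=I$. Singular systems need no separate treatment, since $\|p-\hat p\|_S=\|B^T(p-\hat p)\|$ does not depend on the choice of $\hat p$.

## 4. Convergence analysis

### 4.1. Two preliminary results

**Lemma 4.1.** *Let $\kappa>1$ and $\chi\ge1$. Then $\rho$ is well defined, and the parameters (2.1) satisfy*

$$0<\alpha\le1,\qquad 1-\rho^2\le\tau\le\frac1{1-\rho^2},\qquad 0<\beta\le\alpha(1-\chi t^2). \tag{4.1}$$

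*If (1.5) holds, then $\eta=\alpha=1$. Otherwise $\eta=\kappa/(1+\rho)^2$ and $\beta=\alpha(1-\chi t^2)$.*

*Proof.* Assume (1.5). Both terms in (1.6) are at most $\sqrt\kappa-1$: the first one always, the second one precisely when (1.5) holds. Thus $\eta=\alpha=1$. The two bounds on $\tau$ and the upper bound on $\beta$ read, respectively,

$$\kappa(1-\rho)^2\le1,\qquad(1+\rho)^2\le\kappa,\qquad\kappa\chi t^2\le1,$$

and all three hold.

Now assume that (1.5) fails, so that $\kappa<4$ and $\chi>1$. The right-hand side of (1.7) increases from $0$ to $\infty$ on $(0,1)$. Its value at $\sqrt\kappa-1$ is $(2-\sqrt\kappa)^{-2}-1<\chi-1$. The root is therefore unique and satisfies $1+\rho>\sqrt\kappa$. It follows that $\eta=\kappa/(1+\rho)^2\in(t^2,1)$ and $\tau=(1-\rho^2)^{-1}$. With $\delta=(1-\rho)^2$, we have $\alpha=(\kappa-\delta)/(4\rho)$, and (1.7) gives

$$(1+\rho)^2\alpha(1-\chi t^2)=\alpha\big(4\rho-(\chi-1)\delta\big)=(\kappa-\delta)-(1-\delta)=(1+\rho)^2\beta.\qquad\square$$

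The next lemma restates a standard inequality.

**Lemma 4.2.** *Assume (1.2) with $M_A=I$, and let*

$$r(u)=\nabla f(u)-\nabla f(\hat u)-\mu(u-\hat u),\qquad s(u)=(L-\mu)(u-\hat u)-r(u).$$

*There are nonnegative functions $\psi_r,\psi_s$ such that, for all $u,u'$,*

$$\langle r(u'),s(u)\rangle\le\psi_r(u')+\psi_s(u),\qquad\text{with equality if }u=u'. \tag{4.2}$$

*Proof.* The function $\varphi(u)=f(u)-f(\hat u)-\langle\nabla f(\hat u),u-\hat u\rangle-\frac\mu2\|u-\hat u\|^2$ is convex, and its gradient $r$ is $(L-\mu)$-Lipschitz. By [11, Theorem 2.1.5],

$$\varphi(u)\ge\varphi(u')+\langle r(u'),u-u'\rangle+\frac{\|r(u)-r(u')\|^2}{2(L-\mu)} .$$

With $\psi_s=(L-\mu)\varphi-\frac12\|r\|^2$ and $\psi_r=\langle r,s\rangle-\psi_s$, this is (4.2). Taking $u'=\hat u$ or $u=\hat u$ shows that both functions are nonnegative. $\square$

### 4.2. Convergence of the scheme

The idea of the proof is that, in suitable coordinates, the linear part of the scheme is $\rho$ times an isometry. Its energy changes only through the product $\langle\bar r_k,\bar s_k\rangle$, which Lemma 4.2 controls.

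**Theorem 4.3** (analysis of the scheme). *Let $C=0$, assume (1.2) and (1.3) with $\kappa>1$, and let $\ell\ge1$. Let $\rho$ be given by (1.6) if (1.5) holds, and by (1.7) otherwise. For any initial guess and any $k\ge1$, the scheme of section 2.2 satisfies*

$$E(u_k,\bar p_k)\le\xi\,\rho^{k-1}E(u_0,p_0),\qquad \xi=\frac8{(1-\rho)^2}+\frac4{(1-\rho)\sqrt{\beta\rho}} .$$

*Proof.* Since $\tau(1+\gamma_s)=1+\gamma_r$ and $r_k+s_k=(L-\mu)u_k$, substep 1 is equivalent to

$$-\tau\bar s_k=\bar r_k+\beta z_k+\frac{2\rho}{1-\rho}\,y_k-\frac{2\rho(1-\alpha)}{1+\rho}\,w_k . \tag{4.3}$$

Let $\hat r,\hat s,\hat z$ be the vectors associated with $(\hat u,\hat p)$, and let $\hat y=\alpha\hat r+\beta\hat z$, $\hat w=\hat r$. These values are stationary for (2.2) and for substeps 2 and 3, because $\hat r+\hat z=-\mu\hat u$. They also satisfy (4.3). Indeed, $\alpha/t+(1-\alpha)t=\kappa\tau$ and $\beta/t=(\kappa-1)\tau$, while

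$$\hat s+\kappa\hat r+(\kappa-1)\hat z=(\kappa-1)\big(\nabla f(\hat u)+B^T\hat p\big)=0.$$

From now on, $r_k,s_k,\bar r_k,\bar s_k,z_k,y_k,w_k$ denote the deviations from these values.

*Diagonalization of the linear part.* The symmetric matrix $B^TYB$ has the same range as $B^T$, and its nonzero eigenvalues lie in $[1/\chi,1]$. Expand all vectors in an orthonormal basis of its eigenvectors, and consider the components along one eigenvector, with eigenvalue $\theta$.

Suppose first that $\theta>0$. By (4.1), $t^2<\theta\le1$. There is thus $\lambda=e^{\mathrm i\vartheta}$, with $\vartheta$ real, such that

$$2\rho\cos\vartheta=1+\rho^2-(1+\rho)^2\theta=2\rho-(1+\rho)^2(\theta-t^2). \tag{4.4}$$

Substep 2 gives

$$z_{k+1}=\rho(\lambda+\bar\lambda)z_k-\rho^2z_{k-1}-(1+\rho)^2\theta\,\bar r_k . \tag{4.5}$$

Define the weights

$$c_1=1-\alpha,\qquad c_2=\frac{\beta\theta}{\theta-t^2},\qquad c_3=\alpha-c_2 .$$

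They sum to $1$. They are nonnegative by (4.1), since $c_2\le\beta/(1-\chi t^2)\le\alpha$. Let $(\lambda_1,\lambda_2,\lambda_3)=(-1,\lambda,1)$ and

$$\omega^{(1)}_k=-\frac{\rho\,w_k}{1+\rho},\qquad \omega^{(2)}_k=\frac{\rho\,(\rho z_{k-1}-\lambda z_k)}{(1+\rho)^2\theta}.$$

By substep 3 and (4.5), the relation

$$\omega^{(i)}_{k+1}=\rho\lambda_i\big(\omega^{(i)}_k+\bar r_k\big) \tag{4.6}$$

holds for $i=1,2$. Define $\omega^{(3)}_k$ by (4.6) and $\omega_1^{(3)}=\rho r_0/(1-\rho)$.

Next, $v_k=z_k-\rho z_{k-1}$ satisfies, by (2.2), (4.4) and (4.5),

$$v_1=-\frac{(1+\rho)^2}{1-\rho}\big((\theta-t^2)z_0+\theta r_0\big),\qquad v_{k+1}=\rho v_k-(1+\rho)^2\big((\theta-t^2)z_k+\theta\bar r_k\big).$$

Consequently,

$$\frac{\rho\,y_k}{1-\rho}+\frac{\beta\rho\,v_k}{(1+\rho)^2(\theta-t^2)}=c_3\,\omega^{(3)}_k,$$

because both sides agree for $k=1$ and obey the recurrence $x_{k+1}=\rho(x_k+c_3\bar r_k)$. Moreover, (4.4) gives

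$$\beta z_k-\frac{2\beta\rho\,v_k}{(1+\rho)^2(\theta-t^2)}=2c_2\operatorname{Re}\omega^{(2)}_k .$$

Inserting these two identities in (4.3), we obtain

$$-\tau\bar s_k=\bar r_k+2\sum_ic_i\operatorname{Re}\omega^{(i)}_k . \tag{4.7}$$

If $\theta=0$, then $z_k=0$ for all $k$. In this case (4.6) and (4.7) hold with the index $i=2$ omitted and $c_3=\alpha$.

*Decay of the energy.* Let $W_k$ be the sum of $\sum_ic_i|\omega^{(i)}_k|^2$ over all eigenvectors. By (4.6) and (4.7),

$$\rho^{-2}W_{k+1}=W_k-\tau\langle\bar r_k,\bar s_k\rangle .$$

Since $\gamma_r\gamma_s=0$, Lemma 4.2 yields

$$\begin{aligned}\langle\bar r_k,\bar s_k\rangle&=(1+\gamma_r+\gamma_s)\langle r_k,s_k\rangle-\gamma_r\langle r_{k-1},s_k\rangle-\gamma_s\langle r_k,s_{k-1}\rangle\\&\ge(1+\gamma_r)\psi_r(u_k)+(1+\gamma_s)\psi_s(u_k)-\gamma_r\psi_r(u_{k-1})-\gamma_s\psi_s(u_{k-1}).\end{aligned}$$

The bounds on $\tau$ in (4.1) mean that $\gamma\le\rho^2(1+\gamma)$ for both $\gamma=\gamma_r$ and $\gamma=\gamma_s$. With $V_k=\tau\big(\gamma_r\psi_r(u_k)+\gamma_s\psi_s(u_k)\big)\ge0$, we thus have

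$$\tau\langle\bar r_k,\bar s_k\rangle\ge\rho^{-2}V_k-V_{k-1}, \tag{4.8}$$

and therefore

$$W_{k+1}+V_k\le\rho^2\,(W_k+V_{k-1}). \tag{4.9}$$

*The initial energy.* Componentwise, (2.2) gives

$$\omega_1^{(2)}=\frac{\rho(\rho-\lambda)}{(1+\rho)^2\theta}\,z_0+\frac{\rho\lambda}{1-\rho}(r_0+z_0).$$

Since $|\rho-\lambda|^2=(1+\rho)^2\theta\ge(1-\rho)^2$, all three $|\omega_1^{(i)}|$ are at most $(|r_0|+2|z_0|)/(1-\rho)$.

Let $\Delta=(L-\mu)\|u_0-\hat u\|=\|r_0+s_0\|$. We have $0\le\langle r_0,s_0\rangle\le\Delta^2/4$, and hence $\|r_0\|,\|s_0\|\le\Delta$. Also, $\tau\max(\gamma_r,\gamma_s)\le(1-\rho)^{-2}$. It follows that

$$\sqrt{W_1+V_0}\le\frac{\frac32\Delta+2\|z_0\|}{1-\rho}\le\Theta,\qquad\Theta=\frac{2(L-\mu)}{1-\rho}E(u_0,p_0).$$

By (4.9), $\sqrt{W_k}\le\Theta\rho^{k-1}$ for all $k\ge1$.

*Recovery of the errors.* Componentwise, $\bar r_k$ is the difference, and $-\tau\bar s_k$ the sum, of the two weighted means

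$$\sum_ic_i\operatorname{Re}\big(\omega_k^{(i)}+\bar r_k\big)\qquad\text{and}\qquad\sum_ic_i\operatorname{Re}\omega_k^{(i)}.$$

Hence $\|\bar r_k\|$ and $\tau\|\bar s_k\|$ are at most $\rho^{-1}\sqrt{W_{k+1}}+\sqrt{W_k}\le2\Theta\rho^{k-1}$. Now

$$r_k=\frac{\gamma_rr_{k-1}+\bar r_k}{1+\gamma_r},\qquad s_k=\frac{\gamma_ss_{k-1}+\bar s_k}{1+\gamma_s},\qquad\frac1{1+\gamma_s}\le\tau.$$

Both $x_k=\|r_k\|$ and $x_k=\|s_k\|$ therefore satisfy $x_k\le\rho^2x_{k-1}+2\Theta\rho^{k-1}$ and $x_0\le\Theta$. By induction, $x_k\le2\Theta\rho^{k-1}/(1-\rho)$, so that

$$(L-\mu)\|u_k-\hat u\|\le\frac{4\Theta\rho^{k-1}}{1-\rho}.$$

Finally, for $\theta>0$, the imaginary part of $e^{-\mathrm i\vartheta/2}(\rho z_{k-1}-\lambda z_k)$ is $-\sin(\vartheta/2)(z_k+\rho z_{k-1})$. By (4.4), $\sin^2(\vartheta/2)=(1+\rho)^2(\theta-t^2)/(4\rho)$. Thus

$$c_2|\omega_k^{(2)}|^2\ge\frac{\beta\rho}{4\theta}\left(\frac{z_k+\rho z_{k-1}}{1+\rho}\right)^2 .$$

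Summing over the eigenvectors gives $\|\bar p_k-\hat p\|_S\le2\Theta\rho^{k-1}/\sqrt{\beta\rho}$, which completes the proof. $\square$

Inequality (4.8) is of a type known in control theory. For $\tau<1$ it is the weighted off-by-one inequality of [9], and for $\tau>1$ it is its noncausal counterpart; see [4]. Control techniques are used to design methods for equality constrained problems in [13]. Substep 2 is a second order Richardson step [5]. The contribution here is their combination into a scheme that satisfies (4.7) with nonnegative weights over the whole spectrum, at the value of $\rho$ shown below to be optimal.

**Remark 4.4.** If $f$ is quadratic and $\chi>1$, the factor $\rho=(\sqrt{\kappa\chi}-1)/(\sqrt{\kappa\chi}+1)$ is attainable for every $\kappa>1$. Use this $\rho$ with $\eta=1$, so that $\alpha=1$, $\beta=1-\chi t^2$ and $\tau=\sqrt{\chi/\kappa}$. Take $\gamma_r=(\tau-1)/2$ and $\gamma_s=(\tau^{-1}-1)/2$, for which (4.3) still holds. Since now $\langle r_k,s_{k-1}\rangle=\langle r_{k-1},s_k\rangle$,

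$$4\tau\langle\bar r_k,\bar s_k\rangle=(\tau+1)^2\langle r_k,s_k\rangle-(\tau-1)^2\langle r_{k-1},s_{k-1}\rangle .$$

Moreover, $|\gamma|/(1+\gamma)=|\tau-1|/(\tau+1)<\rho$ for $\gamma=\gamma_r,\gamma_s$. Hence (4.8) holds with $V_k=\frac14(\tau-1)^2\langle r_k,s_k\rangle$, and the proof applies with a different constant $\xi$.

## 5. Lower bounds

We construct the examples in Hilbert spaces. They reduce to finite dimension as follows.

In each example the final subspace $\mathcal U$ is finite dimensional. Let $\mathcal P\neq\{0\}$ be a finite dimensional space containing $B\mathcal U$, $b$ and $\hat p$, and let $\mathcal V=\mathcal U+B^T\mathcal P+\operatorname{span}\{\hat u\}$. Restrict $f$ to $\mathcal V$, and replace $B$ by its restriction to $\mathcal V$ followed by the orthogonal projection onto $\mathcal P$. The new Schur complement is a compression of $BB^T$, whose spectrum will lie in $[\nu,1]$, so (1.2) and (1.3) are preserved. The solution and the successive subspaces $\mathcal U$ are unchanged.

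### 5.1. Linear systems

Assume $\nu<1$. Consider the chain with nodes $j\in\mathbb Z$, in which edge $j$ joins nodes $j$ and $j+1$. Define $B_0:\ell^2(\mathbb Z;\mathbb R^2)\to\ell^2(\mathbb Z)$, from edges to nodes, by

$$(B_0^Tp)_j=\tfrac12\big(p_j-p_{j+1},\ \sqrt\nu\,(p_j+p_{j+1})\big).$$

The operator $T=B_0B_0^T$ is tridiagonal, with symbol $\sin^2(\vartheta/2)+\nu\cos^2(\vartheta/2)$ and spectrum $[\nu,1]$.

Let $e_j$ be the unit vector at node $j$, and let $\Pi_{[i,j)}$ be the projection onto edges $i,\dots,j-1$. For the sequences $p_n=q^{\pm n}$,

$$B_0\Pi_{[i,j)}B_0^Tp=\pm\tfrac{\sqrt\nu}2\,(p_ie_i-p_je_j). \tag{5.1}$$

For one edge this follows from $1-q=\sqrt\nu(1+q)$, and the general case follows by summation. In particular,

$$\langle T^{-1}e_i,e_j\rangle=q^{|i-j|}/\sqrt\nu. \tag{5.2}$$

**Theorem 5.1** (lower bound for linear systems). *Let $\kappa>1$ and $0<\nu<1$. Consider a schedule whose $N$ A-steps separate runs of $\ell_0,\dots,\ell_N\ge0$ S-steps. There is a system satisfying (1.2), (1.3), with $f$ quadratic, $C=0$, identity preconditioners and $\hat u\ne0$, such that every $u$ in the final subspace $\mathcal U$ satisfies*

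$$\|u-\hat u\|\ge\frac{\nu^{1/4}}{2\sqrt\kappa}\,\|\hat u\|\prod_{k=0}^N\varrho(\ell_k),\qquad \varrho(x)=\frac{q_A+q^x}{1+q_Aq^x},\quad q_A=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

*Proof.* Take $B=B_0$. Set $\ell_k=1$ for $k>N$, $n_0=0$ and $n_{k+1}=n_k+\ell_k$. Let $\Pi_k=\Pi_{[n_k,n_{k+1})}$, $\varrho_k=\varrho(\ell_k)$ and $P_k=\prod_{i<k}\varrho_i$. Indices with $\ell_k=0$ have $\Pi_k=0$ and $\varrho_k=1$, and are skipped in the construction.

On the nodes $n_k\le j\le n_{k+1}$, define

$$p_k^\pm(j)=\frac{q^{j-n_k}\pm q^{n_{k+1}-j}}{1\pm q^{\ell_k}},$$

whose end values are $1$ and $\pm1$. Let $v_k^\pm=\Pi_kB^Tp_k^\pm$, and let $\chi_k$ be given by (1.4) with $\ell=\ell_k$. By (5.1),

$$Bv_k^\pm=\tfrac{\sqrt\nu}2\,\chi_k^{\mp1/2}\,(e_{n_k}\pm e_{n_{k+1}}). \tag{5.3}$$

Hence $\langle v_k^+,v_k^-\rangle=\langle Bv_k^+,p_k^-\rangle=0$. Let $f(u)=\frac12\langle Au,u\rangle$, where $A$ equals $L$ on the closed span of the $v_k^+$ and $\mu$ on its orthogonal complement.

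Define $\hat p_j=q^{-j}$ for $j\le0$, and

$$\hat p=\tfrac12P_k\big((1+\varrho_k)p_k^++(1-\varrho_k)p_k^-\big)\quad\text{on the nodes }n_k,\dots,n_{k+1}.$$

These definitions agree at common nodes, where $\hat p_{n_k}=P_k$. Let $\hat u=-A^{-1}B^T\hat p$. From (5.3) and $1+\varrho_k=\sqrt{\kappa\chi_k}\,(1-\varrho_k)$,

$$B\Pi_k\hat u=-\frac{\sqrt\nu}{2\sqrt{L\mu}}\big(P_ke_{n_k}-P_{k+1}e_{n_{k+1}}\big). \tag{5.4}$$

Summing, and using (5.1) on the negative edges, we see that $(\hat u,\hat p)$ solves (1.1) with

$$b=-\frac{\sqrt\nu}2\Big(\frac1\mu+\frac1{\sqrt{L\mu}}\Big)e_0 .$$

Moreover, $\mu\|\hat u\|^2\le\langle A\hat u,\hat u\rangle=-\langle b,\hat p\rangle\le\sqrt\nu/\mu$.

Suppose that $\mathcal U$ is supported on the edges $j<n$, with $n\ge0$. After an S-step it is supported on $j<n+1$. An A-step preserves this property when $n$ is one of the $n_k$. The final subspace is therefore supported on $j<n_{N+1}$. Since $\|B\|\le1$, (5.4) gives

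$$\|u-\hat u\|\ge\Big\|B\sum_{k>N}\Pi_k\hat u\Big\|=\frac{\sqrt\nu}{2\sqrt{L\mu}}\,P_{N+1},$$

and the result follows from $\|\hat u\|\le\nu^{1/4}/\mu$. $\square$

Chains along which information advances by one position per step are the classical tool for such bounds [11, 14, 15]. The present chain is adapted to the schedule, which is what gives the exact factor.

### 5.2. A nonlinear function

By Remark 4.4, linear systems cannot account for the first term of (1.6), or for (1.7). For these cases we use a smoothed maximum of affine functions, in the spirit of Drori and Taylor [3].

**Lemma 5.2.** *Let $0<\rho<1$. Let $d_0,d_1,\dots$ be vectors of a real Hilbert space with $\|d_j\|^2=a_0$, $\langle d_j,d_{j+1}\rangle=-a_1$ and $\langle d_i,d_j\rangle=0$ for $|i-j|>1$, where $a_0\ge2a_1>0$. Let $\hat d=\sum_{j\ge0}\rho^jd_j$. There is a differentiable function $h$, with $h$ and $\frac12\|\cdot\|^2-h$ convex, such that:*

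*(i) if $k\ge0$ and $u\perp d_j$ for all $j>k$, then $\nabla h(u)\in\operatorname{span}\{d_0,\dots,d_k\}$;*

*(ii) if $\langle u,d_j\rangle=(a_0-a_1\rho)\rho^j$ for all $j\ge1$, then $\nabla h(u)=\hat d$.*

*Proof.* For sequences $\lambda$ with $\lambda_0=1$ and $0\le\lambda_j\le1$, let $d(\lambda)=\sum_j\lambda_j\rho^jd_j$, and define

$$h(u)=\max_\lambda\Big(\langle u,d(\lambda)\rangle-\tfrac12\|d(\lambda)\|^2-a_1\sum_{j\ge1}\rho^{2j-1}\lambda_j\Big).$$

The maximum is attained, by compactness in the product topology. The function $h$ is convex and continuous. The function $\frac12\|u\|^2-h(u)$ is the minimum over $\lambda$ of a jointly convex function, and is thus convex too. Hence $h$ is differentiable, and $\nabla h(u)=d(\lambda)$ for any maximizer $\lambda$.

In case (i), setting $\lambda_j=0$ for all $j>k$ changes the maximized expression by

$$\tfrac12\Big\|\sum_{j>k}\lambda_j\rho^jd_j\Big\|^2-a_1\rho^{2k+1}\lambda_k\lambda_{k+1}+a_1\sum_{j>k}\rho^{2j-1}\lambda_j\ \ge\ 0 .$$

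Some maximizer therefore vanishes beyond index $k$.

For (ii), observe that

$$\langle\hat d,d_j\rangle=(a_0-a_1\rho-a_1/\rho)\,\rho^j\qquad(j\ge1). \tag{5.5}$$

The maximized expression is concave in $\lambda$, and by (5.5) its partial derivatives with respect to $\lambda_j$, $j\ge1$, all vanish at $\lambda=(1,1,\dots)$. This point is thus a maximizer. $\square$

### 5.3. Optimality

**Theorem 5.3** (optimality of the convergence factor). *Let $\kappa>1$, $0<\nu\le1$ and $\ell\ge1$, and let $\rho$ be as in Theorem 4.3. There is $c>0$, depending only on $\kappa$, $\nu$ and $\ell$, with the following property. Consider a schedule with $N$ A-steps such that either*

*(a) it never has more than $\ell$ consecutive S-steps, or*

*(b) (1.5) holds and it has at most $\ell(N+1)$ S-steps in total.*

*Then there is a finite dimensional system satisfying (1.2), (1.3), with $C=0$, for which every $u$ in the final subspace $\mathcal U$ satisfies*

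$$\|u-\hat u\|_{M_A}\ \ge\ c\,\rho^N E(0,0)\ >\ 0 .$$

*Proof.* We distinguish three cases. Note that (a) implies (b) when (1.5) holds.

*Case 1: (1.5) holds and $\rho=1-1/\sqrt\kappa$.* In $\ell^2(\mathbb Z)$, take $d_j=e_j-e_{j+1}$ for $j\ge0$, so that $a_0=2$ and $a_1=1$. Let $f=\frac\mu2\|\cdot\|^2+(L-\mu)h$, $Bu=u_{-1}$ and $b=0$.

Set $\hat u=-(\kappa-1)\hat d$. By (5.5) and $(1-\rho)^2=1/\kappa$,

$$\langle\hat u,d_j\rangle=(\kappa-1)(1-\rho)^2\rho^{j-1}=(2-\rho)\rho^j\qquad(j\ge1).$$

Lemma 5.2(ii) gives $\nabla f(\hat u)=0$, so the solution is $(\hat u,0)$.

Since $Bd_j=0$, Lemma 5.2(i) shows by induction that $\mathcal U\subset\operatorname{span}\{d_j:j<k\}$ after $k$ A-steps, whatever the number of S-steps. The final subspace is orthogonal to $d_{N+1}$, whence $\|u-\hat u\|\ge\rho^{N+1}/\sqrt2$. As $E(0,0)$ does not depend on $N$, the claim follows.

*Case 2: (1.5) holds and $\rho>1-1/\sqrt\kappa$.* Then $\nu<1$ and $\rho=\varrho(\ell)$. The function $\log\varrho$ is decreasing on $[0,\infty)$. It is also convex, since its second derivative is

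$$(\log q)^2\,q_Aq^x\big((q_A+q^x)^{-2}-(1+q_Aq^x)^{-2}\big)\ge0 .$$

Hence $\prod_{k=0}^N\varrho(\ell_k)\ge\rho^{N+1}$ under (b). The claim follows from Theorem 5.1, because $B^T\hat p=-A\hat u$ implies $E(0,0)\le\big(1+\frac\kappa{\kappa-1}\big)\|\hat u\|$.

*Case 3: (1.5) fails.* Then $\nu<1$. Let $Q=q^\ell$. Since $\chi t^2<1$ by (4.1), we have $\rho>Q$. Define

$$\phi(x)=\frac{\chi x}{1+(\chi-1)x},\qquad x_\rho=\frac{2-\rho-\rho^{-1}}4=-\frac{t^2}{1-t^2}.$$

Let $g$ be the affine function tangent to $\phi$ at $\alpha$, and let $g'>0$ be its slope. By concavity, $g\ge\phi\ge0$ on $[0,1]$.

We first rewrite (1.7). By Lemma 4.1, $\beta=\alpha(1-\chi t^2)$. Since $\eta=\alpha+(1-\alpha)t^2$, this gives $\eta-\beta=t^2(1+(\chi-1)\alpha)$. Using $\kappa-1=\beta/(\eta-\beta)$ and $\phi(x_\rho)=-\chi t^2/(1-\chi t^2)$, we find

$$-(\kappa-1)\phi(x_\rho)=\phi(\alpha)=g(\alpha).$$

Moreover, $\alpha-x_\rho=\eta/(1-t^2)=\kappa/(4\rho)$. Therefore

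$$\Big(1-\frac1\kappa\Big)(g-\phi)(x_\rho)=g(x_\rho)+\frac{g(\alpha)-g(x_\rho)}{\kappa}=g(x_\rho)+\frac{g'}{4\rho}. \tag{5.6}$$

We now construct the vectors $d_j$. For $j\in\mathbb Z$, let

$$v_j=\tfrac12(\nu\chi)^{1/4}B_0^TT^{-1}e_{j\ell},\qquad d_j'=v_j-v_{j+1}.$$

By (5.2), $\langle v_i,v_j\rangle=\frac14\sqrt\chi\,Q^{|i-j|}$. Summing geometric series gives

$$\sum_{i\in\mathbb Z}\langle d_i',d_j'\rangle\,\zeta^{i-j}=\phi\Big(\frac{2-\zeta-\zeta^{-1}}4\Big),\qquad Q<|\zeta|<Q^{-1}. \tag{5.7}$$

Let $d_j''\in\ell^2(\mathbb Z)$ be the shift by $j$ of the real sequence of Fourier coefficients of $\sqrt{(g-\phi)(\sin^2(\vartheta/2))}$.

In the space $\ell^2(\mathbb Z;\mathbb R^2)\oplus\ell^2(\mathbb Z)$, set $B=(B_0\ \ 0)$ and $d_j=(d_j',d_j'')$. The Gram matrix of the $d_j$ has symbol $g(\sin^2(\vartheta/2))$, so it is tridiagonal. Lemma 5.2 thus applies, with

$$a_0=g(\tfrac12),\qquad a_1=\tfrac14g',\qquad a_0-a_1\rho-a_1/\rho=g(x_\rho).$$

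Take $f=\frac L2\|\cdot\|^2-(L-\mu)h$, which satisfies (1.2), and

$$\hat u=\Big(1-\frac1\kappa\Big)\Big(\frac{1-Q}{\rho-Q}\,v_0,\ \sum_{i\ge0}\rho^id_i''\Big),\qquad b=B\hat u .$$

Thus $b$ is a multiple of $e_0$. For $j\ge1$, (5.5) and (5.7) with $\zeta=\rho$ give

$$\sum_{i\ge0}\rho^i\langle d_i'',d_j''\rangle=\rho^j(g-\phi)(x_\rho)+\sum_{i<0}\rho^i\langle d_i',d_j'\rangle .$$

For $i<0$ we have $\langle d_i',d_j'\rangle=-\frac14\sqrt\chi\,(1-Q)^2Q^{j-i-1}$. The last sum is therefore

$$-\frac{\sqrt\chi\,(1-Q)^2Q^j}{4(\rho-Q)}=-\frac{1-Q}{\rho-Q}\,\langle v_0,d_j'\rangle .$$

Together with (5.6), this shows that

$$\langle\hat u,d_j\rangle=(a_0-a_1\rho)\rho^j\qquad(j\ge1). \tag{5.8}$$

By Lemma 5.2(ii), $\nabla f(\hat u)=L\big(\hat u-(1-1/\kappa)\hat d\big)$. The second component of this vector vanishes, and the first lies in the range of $B_0^T$. Hence $\nabla f(\hat u)=-B^T\hat p$ for some $\hat p$, and $(\hat u,\hat p)$ is the solution.

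It remains to locate $\mathcal U$. Let

$$\mathcal U_{k,n}=\operatorname{span}\{d_j:0\le j<k\}+\operatorname{span}\{B^Te_i:i<n\}.$$

The vector $Bd_j$ is a multiple of $e_{j\ell}-e_{(j+1)\ell}$, and $T$ is tridiagonal. An S-step thus leads from $\mathcal U_{k,n}$ into $\mathcal U_{k,n+1}$ whenever $n\ge k\ell$. Further, $\mathcal U_{k,(k+1)\ell}$ is orthogonal to all $d_j$ with $j>k$. By Lemma 5.2(i), an A-step leads from this space into $\mathcal U_{k+1,(k+1)\ell}$.

Under (a), the final subspace is therefore contained in $\mathcal U_{N,(N+1)\ell}$, and is orthogonal to $d_{N+1}$. By (5.8),

$$\|u-\hat u\|\ge\frac{a_0-a_1\rho}{\sqrt{a_0}}\,\rho^{N+1}.$$

Since $E(0,0)$ depends only on $\kappa$, $\nu$ and $\ell$, the proof is complete. $\square$

Case 1 recovers the lower bound of [3] on the unconstrained factor, and is included for completeness. In case 3 the nonlinearity and the constraints interact. There the relation $\kappa(\eta-\beta)=\eta$ reads

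$$\alpha(1-\kappa\chi t^2)=(1-\alpha)(\kappa-1)t^2>0,$$

so $\rho$ is strictly larger than the factor of Remark 4.4. For instance, $\kappa=2$ and $\chi=31/7$ give $\rho=1/2$, against about $0.497$ for linear systems. We do not know whether unevenly distributed S-steps can help when (1.5) fails.

## 6. Conclusions

Under (1.2) and (1.3), the best worst-case error of a method in the class of section 2.1, after $N$ iterations with one A-step and $\ell$ S-steps each, lies between two constant multiples of $\rho^N$. The scheme of section 2.2 attains this order.

This also shows how accurately the Schur complement systems need to be solved. The factor reaches its least possible value $1-1/\sqrt\kappa$ as soon as

$$q^\ell\le\frac{\sqrt\kappa-1}{3\sqrt\kappa-1},$$

and further inner steps do not improve it. Below this threshold, (1.6) and (1.7) give the exact gain from each additional step. For example, with $\kappa=1/\nu=100$, the formula gives the following values.

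| $\ell$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| $\rho$ | 0.980 | 0.961 | 0.943 | 0.927 | 0.911 | 0.900 |

If an S-step costs $\omega$ times as much as an A-step, the best fixed $\ell$ for the asymptotic worst-case cost is thus the one that minimizes $(1+\omega\ell)/|\log\rho|$ over a finite range.

Finally, when $b=0$ and the preconditioners are identity matrices, the scheme can be run with $z_k$ in place of $p_k$, using only products with $B^TB$. Theorem 4.3 then applies to decentralized optimization on a fixed network, with $\ell$ communication rounds per gradient evaluation. Our examples are not constructed with the separable structure of that problem, and we make no optimality claim for it.
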